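# Nonconvex Quasi-Optimization in Hilbert Spaces: Solutions, Stationary Points and Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coercive, weakly lower semicontinuous cost attains its minimum on every nonempty closed convex subset of a Hilbert space. We ask which solution-dependent constraints $\mathcal C$ retain such an existence theorem. The map $\mathcal C$ is weakly Mosco continuous, and its closed convex values all contain the origin. First, every smooth cost of this kind has a solution iff every chain $a_k\in\mathcal C(a_{k-1})$ from the origin stays feasible. For the main theorem we assume in addition that the space is infinite dimensional, and that either the values share a ball about the origin, or $\mathcal C$ is Lipschitz on bounded sets and the values share such a ball in an infinite dimensional subspace. Then every smooth cost of this kind has a stationary point iff the analogous continuous-time paths stay feasible. Otherwise, some such cost of class $C^\infty$ with Lipschitz gradient does not even have approximate stationary points. The criterion is made explicit for constraints $p(v)\le\varphi(x)$, including moving balls and half-spaces.

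**Keywords** Quasi-optimization problem · Nonconvex cost · Stationary point · Direct method · Invariant set

**Mathematics Subject Classification** 49J53 · 49J40 · 49J27

## 1 Introduction

Existence in optimization usually comes from the direct method, which needs coercivity and weak lower semicontinuity but no convexity of the cost. When the constraint set depends on the unknown, existence usually comes from a fixed point theorem, and in infinite dimensions this asks more of the cost.

Chan-Pang [4] solved finite dimensional quasi-variational inequalities under continuity and compactness assumptions, with no monotonicity. In Banach spaces, Kanzow-Steck [7, Theorem 4.4] proved existence for bounded Brézis pseudomonotone operators. Their constraint map is weakly Mosco continuous and sends a weakly compact convex set to nonempty closed convex subsets of itself. Zeng-Migórski-Khan [10] included nonconvex locally Lipschitz terms under monotonicity-type hypotheses. Zeng-Nie-Vetro [11] developed an existence theory for quasi-optimization with convex costs. A different approach replaces the moving constraint by a fixed one. Rosen [9] did this for games with shared constraints, and Aussel-Chaipunya [2] did it locally for locally reproducible maps.

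Let $\mathcal W$ be a real Hilbert space, $\mathcal D\subset\mathcal W$ a nonempty closed convex set, $\mathcal C:\mathcal D\rightrightarrows\mathcal D$ a constraint map and $\mathcal J:\mathcal W\to\mathbb R$ a $C^1$ cost. We consider two problems.

**Problem 1.1** Find $x\in\mathcal C(x)$ with $\mathcal J(x)\le\mathcal J(v)$ for all $v\in\mathcal C(x)$.

**Problem 1.2** Find $x\in\mathcal C(x)$ with $\langle\nabla\mathcal J(x),v-x\rangle\ge0$ for all $v\in\mathcal C(x)$.

Solutions of Problem 1.2 are called *stationary points*. Under hypothesis (H) below, Problem 1.1 is solvable for convex coercive costs [11, Theorem 3.3]. For nonconvex costs, stationarity remains a necessary condition [11, Theorem 3.4(iii)], but no existence result accompanies it. This suggests a question about the constraint map alone:

*For which $\mathcal C$ do coercivity and weak lower semicontinuity of a smooth cost guarantee a solution, or at least a stationary point?*

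Theorem 3.1 answers the question for solutions under (H), by an elementary argument. Theorem 3.2, the main result, answers it for stationary points under (H) and one of the two qualifications (S), (L) of Section 2. In this setting there are only two possibilities:

- There is one fixed set of feasible points over which minimization always produces a stationary point.
- Some very regular cost violates the stationarity conditions by a fixed margin at every point.

The second case already occurs in $\ell^2$ when $\mathcal C(x)$ is the ball about $0$ of radius $2+\ell\sin x_1$, for any $0<\ell\le1$. In $\mathbb R^n$, the same constraint admits a stationary point for every $C^1$ cost.

The results above give sufficient conditions for existence, and we know of no earlier characterization of these constraint maps. The closest negative results are the fixed-point-free map of Kakutani [6] and the Lipschitz self-maps of a ball without approximate fixed points of Benyamini-Sternfeld [3]. The latter give variational inequalities without approximate solutions. Their operators cannot be gradients, by Ekeland's principle [5], so our counterexamples must exploit the motion of the constraint.

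Section 2 contains the hypotheses and a lemma on paths. Section 3 treats solutions, stationary points and explicit constraints in three subsections.

## 2 Preliminaries

We call $\mathcal J$ a *Tonelli cost* if it is $C^1$, coercive and weakly sequentially lower semicontinuous (w.l.s.c.). It is *regular* if it is also $C^\infty$ with globally Lipschitz gradient.

As in [11], $\mathcal C$ is *$(w,w)$-closed* if $x_n\rightharpoonup x$ and $\mathcal C(x_n)\ni v_n\rightharpoonup v$ imply $v\in\mathcal C(x)$. It is *$(w,s)$-lower semicontinuous* if, whenever $x_n\rightharpoonup x$, each $v\in\mathcal C(x)$ is a norm limit of points $v_n\in\mathcal C(x_n)$. The two properties together constitute weak Mosco continuity. We always assume:

**(H)** $\mathcal C$ has closed convex values, is $(w,w)$-closed and $(w,s)$-lower semicontinuous, and $0\in\mathcal C(x)$ for all $x\in\mathcal D$.

Up to a translation, this is the hypothesis on $\mathcal C$ in [11, Theorem 3.3]. It makes the *feasible set* $\mathcal F=\{x\in\mathcal D: x\in\mathcal C(x)\}$ weakly sequentially closed. For stationary points we add one of the following conditions.

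**(S)** $\dim\mathcal W=\infty$, and for some $r>0$ every $\mathcal C(x)$ contains $\{y:\|y\|\le r\}$.

**(L)** For some $r>0$ and some infinite dimensional closed subspace $\mathcal Y_0$, every $\mathcal C(x)$ contains $\{y\in\mathcal Y_0:\|y\|\le r\}$. Moreover, for each $R$ there is $L$ such that $d(v,\mathcal C(z))\le L\|z-x\|$ whenever $x,z\in\mathcal D$, $v\in\mathcal C(x)$ and $\|x\|,\|z\|,\|v\|\le R$.

Under (S), put $\mathcal Y_0=\mathcal W$ and $\mathcal C^\circ(x)=\operatorname{int}\mathcal C(x)$. Under (L), put $\mathcal C^\circ=\mathcal C$. If both hold, either convention may be used.

**Definition 2.1** A *path* is a continuous, piecewise $C^1$ map $\xi:[0,T]\to\mathcal D$ whose *control* $v=\xi+\dot\xi$ satisfies $v(t)\in\mathcal C^\circ(\xi(t))$ for all $t$. At break points this is required of both one-sided derivatives.

**Definition 2.2** For $\varepsilon>0$, the set of *$\varepsilon$-stationary points* is
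$$\mathcal M_1(\varepsilon)=\{x\in\mathcal D:\ d(x,\mathcal C(x))\le\varepsilon,\ \langle\nabla\mathcal J(x),v-x\rangle\ge-\varepsilon(1+\|v-x\|)\ \ \forall v\in\mathcal C(x)\}.$$

This is a first-order counterpart of the approximating set $\mathcal M(\varepsilon)$ of [11]. We write $T_K(x)$ for the Bouligand tangent cone. It is the closed cone of norm limits of $(x_n-x)/t_n$ with $x_n\in K$ and $t_n\downarrow0$.

**Lemma 2.1** *Assume (H), and (S) or (L).*

(i) *For $x\in\mathcal D$ and $v\in\mathcal C^\circ(x)$, some path starts at $x$ with velocity $v-x$.*

(ii) *For each path $\xi$ with control $v$, there is $L$ such that $d(v(t),\mathcal C(z))\le L\|z-\xi(t)\|$ for all $t$ and all $z\in\mathcal D$.*

(iii) *If $\xi$ is a path on $[0,T]$ and $\mathcal D\ni x_n\rightharpoonup\xi(0)$, then along a subsequence there are paths $\xi_n$ starting at $x_n$ with $\xi_n(T)\rightharpoonup\xi(T)$.*

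**Proof** By concatenation it suffices to consider $C^1$ paths. Since $d(v(t),\mathcal C(z))\le\|v(t)\|$, assertion (ii) needs proof only for $z$ within some fixed distance of $\xi(t)$.

Assume (S). We first note that
$$z_n\rightharpoonup z,\quad v_n\to v\in\operatorname{int}\mathcal C(z)\quad\Longrightarrow\quad v_n\in\operatorname{int}\mathcal C(z_n)\ \text{ for large }n.\tag{1}$$
Indeed, $v/\lambda\in\mathcal C(z)$ for some $\lambda\in(0,1)$. If $\mathcal C(z_n)\ni v_n'\to v/\lambda$, then $\mathcal C(z_n)$ contains the ball of radius $(1-\lambda)r$ about $\lambda v_n'$.

By (1), $e^{-t}x+(1-e^{-t})v$ is a path for small $t$, which gives (i). By (1) and compactness of $[0,T]$, we have $v(t)\in\mathcal C(z)$ for $z$ uniformly near $\xi(t)$, which gives (ii). For the same reason,
$$\xi_n(t)=e^{-t}x_n+\int_0^te^{s-t}v(s)\,ds=\xi(t)+e^{-t}(x_n-\xi(0))$$
is a path for large $n$, which gives (iii).

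Assume (L), so that (ii) is immediate. For continuous $v:[0,T]\to\mathcal W$, let $\Pi(t,z)$ be the projection of $v(t)$ onto $\mathcal C(z)$. Then $\|\Pi(t,z)\|\le\|v(t)\|$.

Let $t_n\to t$ and $z_n\rightharpoonup z$. By (H), weak cluster points of $\Pi(t_n,z_n)$ lie in $\mathcal C(z)$, and $\limsup\|\Pi(t_n,z_n)-v(t)\|\le d(v(t),\mathcal C(z))$. Hence $\Pi(t_n,z_n)\to\Pi(t,z)$ in norm. So $\Pi$ is continuous and maps bounded sets into compact sets. By the Schauder and Arzelà-Ascoli theorems, for each $x\in\mathcal D$ the equation
$$\zeta(t)=e^{-t}x+\int_0^te^{s-t}\Pi(s,\zeta(s))\,ds\tag{2}$$
has a continuous $\mathcal D$-valued solution, which is a path. A constant $v$ gives (i).

For (iii), let $v$ be the control of $\xi$, and let $\xi_n$ solve (2) with $x=x_n$. The integral terms converge uniformly along a subsequence. Thus $\xi_n(t)\rightharpoonup\zeta(t)$ for all $t$, where $\zeta$ solves (2) with $x=\xi(0)$. By (ii), $\|\Pi(s,\zeta(s))-v(s)\|\le L\|\zeta(s)-\xi(s)\|$, and Gronwall's inequality gives $\zeta=\xi$. $\square$

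## 3 Main Results

### 3.1 Existence of Solutions

A *chain* is a finite sequence $a_0,\dots,a_N\in\mathcal D$ with $a_k\in\mathcal C(a_{k-1})$ for $k\ge1$.

**Theorem 3.1** *Under (H), the following are equivalent.*

(a) *Problem 1.1 is solvable for every Tonelli cost.*

(b) *Problem 1.1 is solvable for every regular Tonelli cost.*

(c) *Every chain starting at $0$ lies in $\mathcal F$.*

**Proof** Assume (c), and let $K$ be the set of points from which all chains lie in $\mathcal F$. Then $0\in K\subset\mathcal F$ and $\mathcal C(K)\subset K$. If $K\ni x_n\rightharpoonup x$, lower semicontinuity approximates any chain from $x$ by chains from $x_n$, so $x\in K$. Hence a Tonelli cost has a minimizer on $K$, and this point solves Problem 1.1. This proves (a), which implies (b).

If (c) fails, take a shortest chain with $a_0=0$ and $a_N\notin\mathcal F$. Its points are distinct. Choose radii $\rho_N,\dots,\rho_0$, in this order, so that:

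- the closed balls $B_k=B(a_k,\rho_k)$ are disjoint and $B_N\cap\mathcal F=\emptyset$;
- $\mathcal C(x)$ meets $B(a_{k+1},\rho_{k+1}/2)$ whenever $x\in B_k\cap\mathcal D$ and $k<N$.

Let $h$ be smooth and nonincreasing, with $h=1$ on $(-\infty,1/4]$ and $h=0$ on $[1,\infty)$. Take $M>\sup\{\|x\|^2:x\in\bigcup_kB_k\}$. Then
$$\mathcal J(x)=\|x\|^2-M\sum_{k=1}^Nk\,h(\|x-a_k\|^2/\rho_k^2)$$
is a regular Tonelli cost. A feasible $x\in B_k$ has $\mathcal J(x)\ge-kM$, while $\mathcal C(x)$ contains a point of cost less than $-kM$. Any other feasible $x$ has $\mathcal J(x)>0=\mathcal J(0)$. So (b) fails. $\square$

### 3.2 Existence of Stationary Points

The counterexample just constructed may have stationary points on the ridges between its wells. In finite dimensions, with bounded constraints, some stationary point is unavoidable.

The next lemma removes this obstruction in infinite dimensions. It gives a family of functionals whose almost critical points are of two separated types, with only one type present at each end of the family. Pairing critical points along an infinite ray is in the spirit of Kakutani's shift [6] and of the Eilenberg swindle.

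Put $E=L^2(\mathbb R)$ and $\Delta=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le1\}$.

**Lemma 3.1** *There are $c>0$ and $C^\infty$ functions $f,\phi_0,\phi_1,\chi:E\to\mathbb R$ such that the following hold for $f_{\alpha,\beta}=f+\alpha\phi_1-\beta\phi_0$ and all $(\alpha,\beta)\in\Delta$.*

(i) *The functions $\phi_0,\phi_1$ are bounded and nonnegative, and $0\le\chi\le1$. The first and second derivatives of $f-\|\cdot\|^2$, $\phi_0$, $\phi_1$ and $\chi$ are bounded.*

(ii) *$f_{\alpha,\beta}+\nu\chi$ is w.l.s.c. whenever $|\nu|\le c$.*

(iii) *If $\|\nabla f_{\alpha,\beta}(y)\|\le c$, then $y$ is of one of the two types*
$$\text{type 0:}\ \ \chi(y)=0,\ \phi_1(y)=0,\ \beta<1;\qquad\quad\text{type 1:}\ \ \chi(y)=1,\ \phi_0(y)=0,\ \alpha<1.$$

**Proof** *Step 1: a tube.* Let $\gamma(s)=(2/\pi)^{1/4}e^{-(\cdot-s)^2}\in E$. Then $\langle\gamma(s),\gamma(s')\rangle=e^{-(s-s')^2/2}$. In particular $\|\gamma\|=\|\gamma'\|=1$, $\|\gamma''\|=\sqrt3$, and $\gamma(s)\rightharpoonup0$ as $|s|\to\infty$. Put $\rho(y)=d(y,\gamma(\mathbb R))$ and $U=\{\rho<0.1\}$.

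If $\|y-\gamma(s_0)\|<0.1$, then every $s$ with $\|y-\gamma(s)\|<0.1$ satisfies $|s-s_0|<1/4$. On this interval, $\|y-\gamma(s)\|^2$ has second derivative at least $2(1-0.35\sqrt3)>0$. So each $y\in U$ has a unique nearest point $\gamma(\sigma)$, where $\sigma=\sigma(y)$. Both $y$ and $z=y-\gamma(\sigma)$ are orthogonal to $\gamma'(\sigma)$. By the implicit function theorem, $\sigma$ and $\rho^2$ are smooth on $U$ with bounded first and second derivatives, and
$$\nabla(\rho^2)=2z,\qquad\nabla\sigma=q\,\gamma'(\sigma),\qquad q=(1-\langle z,\gamma''(\sigma)\rangle)^{-1}\in[1/2,2].$$

*Step 2: three sawtooth functions.* Interpolate the following values linearly.

| $\tau$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $G^+$ | 0 | −1 | 5 | 4 | 3 | 2 | 1 | 0 |
| $G$ | 0 | −1 | 5 | 4 | −4 | −5 | 1 | 0 |
| $G^-$ | 0 | −1 | −2 | −3 | −4 | −5 | 1 | 0 |

Extend the functions with period $7$ to $[0,\infty)$ and by zero to $(-\infty,0]$. Mollify them with one nonnegative kernel supported in $[-1/4,1/4]$, keeping the same names. Put
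$$I_0=[3/4,9/4]+7\mathbb N_0,\qquad I_1=[19/4,25/4]+7\mathbb N_0.$$
Then $G^-\le G\le G^+$, with $G=G^+$ on $I_0$ and $G=G^-$ on $I_1$.

Set $G_{\alpha,\beta}=(1-\alpha-\beta)G+\alpha G^++\beta G^-$. Call $\tau$ *exceptional for $(\alpha,\beta)$* if either $\tau\in I_0$ and $\beta<1$, or $\tau\in I_1$ and $\alpha<1$. For every other $\tau$, the table gives
$$G_{\alpha,\beta}'(\tau)\le0,\qquad\text{and}\quad G_{\alpha,\beta}'(\tau)\le-1\ \text{ if }\tau\ge1.\tag{3}$$

*Step 3: the functions.* Choose smooth cutoffs with values in $[0,1]$ as follows.

- $X$ has period $7$, vanishes on $I_0$ and equals $1$ on $I_1$.
- $k$ is nondecreasing, vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$.
- $\omega_1=1$ on $[0,0.01]$ and $\omega_1=0$ on $[0.02,\infty)$.
- $\omega_2=1$ on $[0.03,0.05]$ and $\omega_2=0$ outside $(0.02,0.06)$.
- $h\le0.2$ is nonincreasing and constant near $0$, with $h'\le-5$ on $[0.01,0.03]$ and $h=0$ on $[0.05,\infty)$.

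For $\kappa\in(0,1]$, put $\tau_1=4(\sigma+3/4)/\kappa$ and $\tau_2=4(\sigma-5/4)/\kappa$. On $U$ define
$$S=\kappa\omega_1(\rho)G_{\alpha,\beta}(\tau_1)-\kappa\omega_2(\rho)G_{\beta,\alpha}(\tau_2),\qquad R=S-k(\sigma)h(\rho),$$
$$\chi=\omega_1(\rho)X(\tau_1)+\omega_2(\rho)(1-X(\tau_2)),$$
and extend these functions by zero to $E$. The first term of $S$ vanishes for $\sigma\le-1$, and the second for $\sigma\le1$. Fix $\kappa$ so small that $|S|,|\partial_\rho S|\le0.01$ for all $(\alpha,\beta)\in\Delta$. Fix $c\in(0,0.01]$ with $c|\partial_\rho\chi|\le0.01$. Define
$$f_{\alpha,\beta}(y)=\|y-\gamma(0)\|^2+R.$$
This has the form $f+\alpha\phi_1-\beta\phi_0$, with
$$\phi_1=\kappa\omega_1\,(G^+-G)(\tau_1)+\kappa\omega_2\,(G-G^-)(\tau_2),\qquad\phi_0=\kappa\omega_1\,(G-G^-)(\tau_1)+\kappa\omega_2\,(G^+-G)(\tau_2).$$
Assertion (i) follows.

*Step 4: proof of (ii).* Let $\tilde R=R+\nu\chi$. Then $|\tilde R|\le1/4$, and $\tilde R=0$ for $\rho\ge0.06$. Also $\rho^2+\tilde R(\sigma,\rho)$ is nondecreasing in $\rho$, because $\partial_\rho(S+\nu\chi)$ vanishes for $\rho\le0.01$ and has modulus at most $0.02$ elsewhere.

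Let $y_n\rightharpoonup y$. Passing freely to subsequences, assume $\|y_n-y\|^2\to A$. Then $\|y_n-\gamma(s)\|^2\to\|y-\gamma(s)\|^2+A$ for every $s$. So we must show
$$A+\liminf\tilde R(y_n)\ge\tilde R(y).\tag{4}$$
This is clear if $A\ge1/2$, so let $A<1/2$.

Suppose $\rho(y_n)\le0.06$ for all $n$. If $|\sigma(y_n)|\to\infty$, then $\|y_n-y\|\ge\langle y_n-y,\gamma(\sigma(y_n))\rangle\ge0.94-o(1)$, contrary to $A<1/2$. So we may assume that $\sigma(y_n)$ converges. Its limit minimizes $\|y-\gamma(s)\|$ and hence equals $\sigma(y)$. Thus $\rho(y_n)^2\to\rho(y)^2+A$, and monotonicity gives (4).

Suppose instead $\rho(y_n)>0.06$ for all $n$. Then $\tilde R(y_n)=0$ and $\rho(y)^2+A\ge0.06^2$. If $\rho(y)\ge0.06$, then $\tilde R(y)=0$. Otherwise monotonicity gives $\rho(y)^2+\tilde R(y)\le0.06^2$. In both cases (4) follows.

*Step 5: proof of (iii).* Let $g=\nabla f_{\alpha,\beta}(y)$ satisfy $\|g\|\le0.01$. On $U$, with $n=z/\rho$, we have
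$$g=2(y-\gamma(0))+\partial_\rho R\,n+q\,\partial_\sigma R\,\gamma'(\sigma),\qquad\langle g,\gamma'(\sigma)\rangle=2\sigma e^{-\sigma^2/2}+q\,\partial_\sigma R.$$
The term containing $n$ is absent near $\rho=0$. The following cases are impossible.

1. *Either $y\notin U$, or $\sigma\le-2$, or both $\rho\ge0.05$ and $\sigma\le1$.* Here $g=2(y-\gamma(0))$ has norm at least $0.1$.
2. *$-2\le\sigma\le-1$.* Here $\partial_\sigma R=-k'h\le0$, so $\langle g,\gamma'(\sigma)\rangle\le-4e^{-2}$.
3. *$\sigma\ge-1$ and $0.01\le\rho\le0.03$.* Here $\langle g,n\rangle\ge5-0.01-2(\sqrt2+0.1)>1$.
4. *$\sigma\ge1$ and $\rho\ge0.05$.* Here $\langle g,\gamma(\sigma)\rangle\ge2(0.9-e^{-1/2})-0.01>1/2$.
5. *$|\sigma|\le1$ and $0.03\le\rho\le0.05$.* Here $\partial_\sigma R=0$, which forces $|\sigma|\le0.01$. Since $\partial_\rho R\ge0$, we get $\langle g,n\rangle\ge2(\rho-|\sigma|)\ge0.04$.

Two regions remain. In the first, $\sigma>-1$ and $\rho<0.01$, so $\omega_1=1$, $\omega_2=0$ and
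$$\langle g,\gamma'(\sigma)\rangle=2\sigma e^{-\sigma^2/2}+4qG'_{\alpha,\beta}(\tau_1).$$
If $\tau_1$ were not exceptional for $(\alpha,\beta)$, then (3) would bound this above by $-e^{-1/8}$ for $\sigma\le-1/2$, and by $2e^{-1/2}-2$ for $\sigma\ge-1/2$. So $\tau_1$ is exceptional. The point $y$ has type 0 if $\tau_1\in I_0$, and type 1 if $\tau_1\in I_1$.

In the second region, $\sigma>1$ and $0.03<\rho<0.05$, so $\omega_1=0$, $\omega_2=1$ and
$$\langle g,\gamma'(\sigma)\rangle=2\sigma e^{-\sigma^2/2}-4qG'_{\beta,\alpha}(\tau_2).$$
If $\tau_2$ were not exceptional for $(\beta,\alpha)$, this would be at least $3e^{-9/8}$ for $\sigma\le3/2$, and at least $2$ for $\sigma\ge3/2$. So either $\tau_2\in I_0$ and $\alpha<1$, which is type 1, or $\tau_2\in I_1$ and $\beta<1$, which is type 0. $\square$

We now state the main result.

**Theorem 3.2** *Assume (H), and (S) or (L). The following are equivalent.*

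(a) *Every Tonelli cost has a stationary point.*

(b) *For every regular Tonelli cost, $\mathcal M_1(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$.*

(c) *Every path starting at $0$ lies in $\mathcal F$.*

(d) *There is a nonempty, weakly sequentially closed $K\subset\mathcal F$ with $\mathcal C(x)-x\subset T_K(x)$ for all $x\in K$.*

*For $K$ as in (d), every minimizer of a Tonelli cost over $K$ is a stationary point.*

**Proof** Assume (c). Let $\mathcal K$ be the set of points from which all paths lie in $\mathcal F$, the invariance kernel in the terminology of [1]. By Lemma 2.1(i) and (iii), $0\in\mathcal K\subset\mathcal F$ and $\mathcal K$ is weakly sequentially closed. Paths starting in $\mathcal K$ remain in $\mathcal K$. Hence Lemma 2.1(i) gives $\mathcal C^\circ(x)-x\subset T_{\mathcal K}(x)$ for $x\in\mathcal K$, and taking closures gives (d).

Under (d), a Tonelli cost has a minimizer $x$ on $K$. At any such point $\langle\nabla\mathcal J(x),\cdot\rangle\ge0$ on $T_K(x)$, so $x$ is stationary. This gives (a), which implies (b).

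It remains to show that (b) fails when (c) fails. We use two functions, one that can be decreased by moving toward $0$ and one that can be decreased by following a path out of $\mathcal F$. Lemma 3.1 lets us switch between them. This arrangement is modelled on the hysteresis used to unite a local and a global feedback [8], although here the result must be a single smooth cost.

*Step 1: a path that leaves $\mathcal F$.* Let $\xi:[0,T_0]\to\mathcal D$ be a path with control $v$, $\xi(0)=0$ and $\xi(T_0)\notin\mathcal F$. Take $L$ from Lemma 2.1(ii). By closedness of $\mathcal C$, there is $\rho_0\in(0,1]$ such that
$$d(x,\mathcal C(x))>\rho_0\quad\text{for all }x\in\mathcal D\text{ with }\|x-\xi(T_0)\|\le\rho_0.\tag{5}$$

Choose $T>1$ and a smooth $\vartheta:\mathbb R\to[0,T_0]$ with $0\le\vartheta'\le1$, $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=T_0$ on $[T,\infty)$. Require also that $\vartheta'(t)=0$ whenever $\vartheta(t)$ is a break point of $\xi$. Then $\zeta=\xi\circ\vartheta$ is $C^1$. With $m=\vartheta'(t)$,
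$$x+\dot\zeta(t)=(1-m)x+m\,v(\vartheta(t))+m(x-\zeta(t)).$$
Since $d(\cdot,\mathcal C(x))$ is convex and $1$-Lipschitz, we obtain
$$d(x+\dot\zeta(t),\mathcal C(x))\le d(x,\mathcal C(x))+(L+1)\|x-\zeta(t)\|\qquad(x\in\mathcal D,\ t\in\mathbb R).\tag{6}$$

*Step 2: the two functions.* Put
$$N=\sup_t(\|\zeta(t)\|+\|\dot\zeta(t)\|),\qquad L_1=(L+2)\Big(1+\frac{2(r+N+3)}r\Big),$$
$$b=(T+1)^2+2,\qquad M=4b\rho_0^{-2}e^{2L_1(2T+3)}.$$
Choose $\eta\in(0,\rho_0/2]$ with $4Me^{2L_1}L_1\eta\le1$.

The ranges of $\zeta$ and $\dot\zeta$ are compact. Applying a finite rank orthogonal projection and mollifying, we get a smooth curve $\psi$ in a finite dimensional subspace with $\psi(0)=0$, $\|\psi-\zeta\|\le\eta$ and $\|\dot\psi-\dot\zeta\|\le\eta$. On $\mathcal W\times\mathbb R$ define
$$j_0(x,t)=\|x\|^2+t^2,\qquad j_1(x,t)=Me^{-2L_1t}\|x-\psi(t)\|^2+(t-T-1)^2.$$
Both functions are w.l.s.c. and have bounded sublevel sets. By the choice of $M$,
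$$j_1(x,t)\le b\quad\Longrightarrow\quad-1\le t\le2T+3\ \text{ and }\ \|x-\psi(t)\|\le\rho_0/2.\tag{7}$$
Since $j_1(0,0)=b-2$, there is $a>0$ such that $j_0\le2a$ implies $j_1\le b-1$.

*Step 3: the cost.* Let $R_0\ge b$ bound $j_0$ on $\{j_1\le b\}$. Choose smooth real functions as follows.

- $\alpha$ is nondecreasing, with $\alpha=0$ on $(-\infty,b-1]$ and $\alpha=1$ on $[b,\infty)$.
- $\beta$ is nonincreasing, with $\beta=1$ on $(-\infty,a]$ and $\beta=0$ on $[2a,\infty)$.
- $0\le\theta'\le1$, with $\theta(s)=s$ for $s\le R_0$ and $\theta$ constant on $[R_0+1,\infty)$.

Then $\alpha(j_1)\beta(j_0)=0$, so $(\alpha(j_1),\beta(j_0))\in\Delta$. With the objects of Lemma 3.1, choose $\delta\in(0,1]$ such that $\delta(R_0+1)(1+\sup\|\nabla\chi\|)\le c/2$. For $s_0,s_1\ge0$ and $y\in E$, put
$$\Theta(s_0,s_1,y)=f(y)+\alpha(s_1)\phi_1(y)-\beta(s_0)\phi_0(y)+\delta s_0+\delta\chi(y)\big(\theta(s_1)-\theta(s_0)\big).$$
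Its partial derivatives satisfy
$$\partial_{s_0}\Theta=-\beta'(s_0)\phi_0+\delta(1-\chi\theta'(s_0))\ge0,\qquad\partial_{s_1}\Theta=\alpha'(s_1)\phi_1+\delta\chi\theta'(s_1)\ge0.\tag{8}$$

For $w=(t,y)\in\mathbb R\times E$, let $\Psi(x,w)=\Theta(j_0(x,t),j_1(x,t),y)$. The difference $\Psi-\delta j_0-\|y\|^2$ has bounded first and second derivatives.

Moreover, $\Psi$ is w.l.s.c. Along a sequence converging weakly to $(x,t,y)$, we may assume that the values of $j_i$ converge to some $\bar s_i\ge j_i(x,t)$. The derivatives in (8) are bounded, so Lemma 3.1(ii) gives $\liminf\Psi\ge\Theta(\bar s_0,\bar s_1,y)$. By (8), this is at least $\Psi(x,t,y)$.

Choose a separable, infinite dimensional closed subspace $\mathcal Y\subset\mathcal Y_0$ orthogonal to the range of $\psi$. Identify it isometrically with $\mathbb R\times E$, and let $P$ be the orthogonal projection onto it. For each $\varepsilon>0$,
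$$\mathcal J_\varepsilon(x)=\Psi(x,Px/\varepsilon)$$
is a regular Tonelli cost. We claim that $\mathcal J_\varepsilon$ has no $\varepsilon$-stationary point when $\varepsilon\le\eta$ is small enough.

*Step 4: estimates at an $\varepsilon$-stationary point.* Suppose $x$ is such a point, and put $w=(t,y)=Px/\varepsilon$. All constants below are independent of $\varepsilon$ and $x$. For $v\in\mathcal C(x)$,
$$\langle\nabla_x\Psi,v-x\rangle+\varepsilon^{-1}\langle\nabla_w\Psi,P(v-x)\rangle\ge-\varepsilon(1+\|v-x\|).\tag{9}$$
Minimize the second term over $v\in\mathcal Y$ with $\|v\|\le r$. Since $\nabla_x\Psi=2\delta x+O(1)$ and $\langle\nabla_w\Psi,w\rangle\ge2\delta\|w\|^2-O(\|w\|)$, we get
$$\frac r\varepsilon\|\nabla_w\Psi\|+2\delta(\|x\|^2+\|w\|^2)\le O(1+\|x\|+\|w\|).$$
Consequently
$$\|x\|=O(1),\qquad\|Px\|=O(\varepsilon),\qquad\|\nabla_w\Psi\|=O(\varepsilon).\tag{10}$$
For small $\varepsilon$, the choice of $\delta$ now gives $\|\nabla f_{\alpha(j_1),\beta(j_0)}(y)\|\le c$. So $y$ has type 0 or type 1.

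*Step 5: type 0 is impossible.* In this case $j_0>a$, and (8) gives $\nabla_{(x,t)}\Psi=\mu\nabla j_0$ with $\mu\ge\delta$. By (10), $t=O(\varepsilon)$. For small $\varepsilon$ we therefore have $\|x-Px\|^2\ge a/2$ and $Px\in\mathcal C(x)$. With $v=Px$, the left side of (9) equals $-2\mu\|x-Px\|^2\le-\delta a$. The right side is $O(\varepsilon)$, a contradiction.

*Step 6: type 1 is impossible.* In this case $j_1<b$, so $\theta'(j_0)=\theta'(j_1)=1$. Hence (8) gives $\nabla_{(x,t)}\Psi=\mu\nabla j_1$ with $\mu\ge\delta$. Put $u=x-\psi(t)$. By (7), $\|x-\zeta(t)\|\le\rho_0$. Since $d(x,\mathcal C(x))\le\varepsilon<\rho_0$, (5) forces $t<T$.

Let $v_0$ be the projection of $x+\dot\psi(t)$ onto $\mathcal C(x)$. Since $0\in\mathcal C(x)$, we have $\|v_0\|\le N+3$. By (6),
$$\|v_0-x-\dot\psi(t)\|\le(L+2)(\|u\|+\eta+\varepsilon).$$
The same bound holds for $z=P(v_0-x)$, because $P\dot\psi=0$.

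We next remove the component $z$. If $z=0$, set $v=v_0$. Otherwise set
$$\lambda=\frac{\|z\|}{\|z\|+r/2},\qquad v=(1-\lambda)v_0+\lambda\Big(Px-\frac r2\frac z{\|z\|}\Big).$$
For small $\varepsilon$ we have $\|Px\|\le r/2$, so $v\in\mathcal C(x)$. Moreover $P(v-x)=0$ and $\|v-v_0\|\le2\|z\|(r+N+3)/r$. Thus $\|v-x-\dot\psi(t)\|\le L_1(\|u\|+2\eta)$, and
$$\begin{aligned}\langle\nabla_xj_1,v-x\rangle+\partial_tj_1&=2Me^{-2L_1t}\big(\langle u,v-x-\dot\psi(t)\rangle-L_1\|u\|^2\big)+2(t-T-1)\\&\le4Me^{2L_1}L_1\eta-2\le-1.\end{aligned}$$
By (10), the left side of (9) is therefore at most $-\mu-\partial_t\Psi\le-\delta+O(\varepsilon)$. The right side is $O(\varepsilon)$, again a contradiction. This proves the claim, so (b) fails. $\square$

**Remark 3.1** The condition in Theorem 3.1 is strictly stronger than the one in Theorem 3.2. This is shown by a shared constraint of Rosen's type [9]. In $\ell^2$, let
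$$\mathcal D=\{x:0\le x_1,x_2\le1\},\qquad\mathcal C(x)=\{v\in\mathcal D:v_1\le1-x_2,\ v_2\le1-x_1\}.$$
Then (H) and (L) hold, and $K=\{x\in\mathcal D:x_1+x_2\le1\}$ satisfies (d). However, $(1,1,0,\dots)\in\mathcal C(0)$ is infeasible. So every Tonelli cost has a stationary point, while some have no solution.

### 3.3 Constraints with a Moving Level

Let $\mathcal D=\mathcal W$ be infinite dimensional. Let $p$ be continuous and sublinear, with $\{p>0\}$ nonempty and connected. Let $\varphi$ be weakly sequentially continuous with $\inf\varphi>0$. Consider
$$\mathcal C(x)=\{v:p(v)\le\varphi(x)\}.\tag{11}$$
This map is $(w,w)$-closed because $p$ is w.l.s.c. If $x_n\rightharpoonup x$ and $v\in\mathcal C(x)$, the points $\varphi(x_n)v/\varphi(x)\in\mathcal C(x_n)$ converge to $v$. So (H) holds, and (S) holds as well.

**Corollary 3.1** *For the map (11), with $\mathcal W$, $p$ and $\varphi$ as above, the conditions of Theorem 3.2 hold iff either $p\le\varphi$ everywhere, or there is $s>0$ such that*
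$$p\le\varphi\ \text{ on }\{p\le s\}\qquad\text{and}\qquad\varphi=s\ \text{ on }\{p=s\}.$$

**Proof** In these two cases, $K=\mathcal W$ and $K=\{p\le s\}$, respectively, satisfy (d).

Conversely, assume (c) and let $\mathcal K$ be the invariance kernel. Paths from $0$ with constant control show that $\{p<\inf\varphi\}\subset\mathcal K$, since $\mathcal K$ is closed. Constant controls also give the following property:

$(*)$ If $x\in\mathcal K$ and $p(v)<\varphi(x)$, there is $h>0$ such that $x+\lambda(v'-x)\in\mathcal K$ whenever $0\le\lambda\le h$ and $\|v'-v\|\le h$.

Let $x\in\mathcal K$ and $0<p(z)<p(x)$. Join $x$ to $z$ by a polygonal line $\pi:[0,1]\to\{p>0\}$, and put
$$\zeta(t)=\big((1-t)p(x)+tp(z)\big)\,\pi(t)/p(\pi(t)).$$
This curve has right derivatives, and the directional derivative of $p$ at $\zeta(t)$ along $\dot\zeta_+(t)$ is $p(z)-p(x)<0$. If $t<1$ and $\zeta(t)\in\mathcal K$, then $v=\zeta(t)+k\dot\zeta_+(t)$ satisfies $p(v)<p(\zeta(t))\le\varphi(\zeta(t))$ for small $k>0$. By $(*)$, the curve stays in $\mathcal K$ for a while after $t$. Since $\mathcal K$ is closed, $z=\zeta(1)\in\mathcal K$.

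Therefore $\mathcal K=\{p\le s\}$ with $s=\sup_{\mathcal K}p\in(0,\infty]$, and $p\le\varphi$ on this set. If $p(x)=s<\varphi(x)$, then $(*)$ with $v=(1+k)x$ and small $k>0$ gives a point of $\mathcal K$ with $p>s$. So $\varphi=s$ on $\{p=s\}$. $\square$

**Corollary 3.2** *Let $\mathcal W$ and $\varphi$ be as above. In each of the following cases, some regular Tonelli cost has $\mathcal M_1(\varepsilon)=\emptyset$ for some $\varepsilon>0$.*

(i) *$\mathcal C(x)=\{v:\|v\|\le\varphi(x)\}$, and $\varphi$ is not constant on $\mathcal C(0)$.*

(ii) *$\mathcal C(x)=\{v:\langle n,v\rangle\le\varphi(x)\}$ with $n\ne0$, and $\varphi$ is invariant under translations along $n$ but is not constant.*

*If instead $\varphi$ is constant on $\mathcal C(0)$ in (i), or constant in (ii), then every Tonelli cost has a stationary point.*

**Proof** In (i), every point of a ball is a weak limit of a sequence on its sphere. This excludes $\|\cdot\|\le\varphi$ on all of $\mathcal W$. It also turns the second alternative of Corollary 3.1 into constancy of $\varphi$ on $\mathcal C(0)$. In (ii), translation invariance excludes the first alternative and turns the second into constancy of $\varphi$. $\square$

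**Remark 3.2** Infinite dimension is essential in Theorem 3.2. Take the balls of radius $\varphi(x)=2+\ell\sin x_1$ with $0<\ell\le1$. In $\mathbb R^n$, every $C^1$ cost has a stationary point by the theorem of Kanzow-Steck quoted in Section 1, since continuous operators on $\mathbb R^n$ are bounded and pseudomonotone. Yet (c) fails for $n\ge2$, because the necessity argument in Corollary 3.1 does not use the dimension. In $\ell^2$, Corollary 3.2 applies however small $\ell$ is.

## 4 Conclusion

For constraint maps on a Hilbert space satisfying (H), we determined when coercivity and weak lower semicontinuity of a smooth cost suffice for existence.

- Solutions always exist iff all chains from the common point of the values stay feasible.
- Under (S) or (L), stationary points always exist iff all paths from that point stay feasible. They are then obtained by minimizing over one set that does not depend on the cost.
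- Under (S) or (L), failure of this condition yields a $C^\infty$ Tonelli cost with Lipschitz gradient and no approximate stationary points.

We have not determined whether the Lipschitz requirement in (L) can be dropped, or whether Theorem 3.2 extends to other reflexive spaces.
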